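# Age of Gossip with Soft Updates: Exact Scaling in Fully Connected Networks and the Cost of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ nodes that relay the information of a source through Poisson meetings, where the source meets all nodes equally often. With hard updates, the average age of a fully connected network grows as $\log n$. We let the updates be *soft*: a meeting closes only part of the age gap between two nodes, by an amount set by its duration. Durations are i.i.d. and independent of the ages, and meetings are short enough for their effect to be applied at once.

For exponentially decaying gaps, we determine the age of the fully connected network for every duration distribution. The formula is correct within an absolute constant factor for all $n$, and within $1+o(1)$ for each fixed distribution. If every meeting closes a fixed fraction $\theta<1$ of the gap, the age is asymptotic to an explicit constant times $\sqrt{\log n}\,\exp\sqrt{2\log(1/\theta)\log n}$. Under fixed budgets on meeting rate and meeting time, the minimum age has order $\log n\log\log n$, and we find its leading constant. For fixed $\theta<1$, connectivity is harmful: regular expanders of bounded degree keep a logarithmic age, while doubly stochastic networks whose second singular value tends to zero do not. For linearly decaying gaps, the fully connected network has finite age if and only if the catch-up rate of a node exceeds the $n$th harmonic number.

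## I. Introduction

We consider a network in which a source holds current information, and $n$ nodes try to stay close to it by meeting the source and each other. The updates are *soft*: a listener absorbs information gradually and may leave a meeting only partly updated. Bastopcu and Ulukus [1] introduced soft updates to describe conversations and social media feeds. They solved the problem of one provider and one receiver. Under limits on the number of meetings and their total duration, it is optimal to hold every allowed meeting and to give all meetings the same length. In these applications, however, most information is second-hand. This raises the question of what happens when a partly absorbed update is passed on.

The existing theory of age in gossip networks concerns *hard* updates, in which the receiver takes the smaller of the two ages. Yates [2], [3] showed that a fully connected network then has age of order $\log n$. The age is of order $n^{1/2}$ on a ring and $n^{1/3}$ on a grid [4]–[6]. Maranzatto and Michelen [6] identified the age in a general network with a first passage percolation time. These results support the view that better connected networks are fresher [7]. Their methods rely on the minimum in the update rule, and do not apply to soft updates.

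We use both decay models of [1], applied to the gap between the ages of the receiver and the sender. Meetings are Poisson, their durations are i.i.d. and independent of the ages, and their effect is applied at once. The source meets all nodes equally often. In the exponentially decaying model, a meeting closes a fraction $\theta$ of the gap, where $\theta$ is random if the duration is random.

Let $\lambda$ be the meeting rate of a node and $m_k=\lambda\mathbb E[\theta^k]$. We show that the age of the fully connected network is governed by

$$B=\min_{k\ge1}\left(\frac{n\,k!}{m_1m_2\cdots m_k}\right)^{1/k}.\tag{1}$$

The age is always within an absolute constant factor of $B$, and the ratio tends to one for every fixed duration distribution (Theorem 1). Hard updates give $B\sim(\log n)/\lambda$. A fixed $\theta<1$ gives an age that exceeds every power of $\log n$, however close $\theta$ is to one. Exponentially distributed durations give a power of $\log n$ whose exponent depends on the mean duration.

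We then solve the fully connected version of the problem in [1] to leading order (Theorem 2). Equal durations remain asymptotically optimal. However, dividing the available time equally among all allowed meetings is far from optimal. The optimum is attained by fewer meetings, with length of order $\log\log n$.

We also show that, for fixed $\theta<1$, connectivity can raise the age (Theorem 3). Among doubly stochastic networks with a constant singular value gap, the fully connected network has the largest age up to a constant factor. On Ramanujan graphs of degree $3\le d\le e^{\sqrt{\log n}}$, the age is $\log n$ times a factor that grows polynomially in $d$.

Finally, for the linearly decaying model, we find the exact size beyond which a fully connected network has infinite age (Theorem 4).

Related effects appear elsewhere. Cowan and Jonard [8] simulated a knowledge exchange model with partial absorption, and found that small-world networks can outperform random ones. A lag that is averaged at each exchange is used in decentralized learning in [9]. The protocols in [10], [11] transfer parts of a file, but each part is labeled and is copied exactly. In our model a node has a single age, as in [1], and cannot select the fresh pieces of a staler partner. We are not aware of an earlier scaling law for age with relayed soft updates.

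## II. System Model and the Problem

Node $0$ is the source, with age $a_0(t)=0$. Nodes $1,\dots,n$ start at age zero and age at unit rate. Node $j$ updates node $i\ge1$ at the times of a Poisson process of rate $\lambda w_{ji}$, and these processes are independent. We take $w_{0i}=1/n$, and assume that $W=(w_{ji})_{j,i\ge1}$ is doubly stochastic. Its second singular value is

$$\sigma=\|W-\mathbf 1\mathbf 1^\top/n\|_2 .$$

The network is *fully connected* if all $w_{ji}=1/n$, that is, if $\sigma=0$. A meeting of a node with itself has no effect. For a $d$-regular graph, $W$ is the adjacency matrix divided by $d$.

Each meeting has an independent duration distributed as $C\in(0,\infty]$. During a meeting, the gap $(a_i-a_j)^+$ decays either at $\alpha$ times its current value or at the constant speed $\alpha$. The resulting updates are

$$a_i\leftarrow a_i-\theta\,(a_i-a_j)^+,\qquad \theta=1-e^{-\alpha C},\tag{2}$$

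and

$$a_i\leftarrow a_i-\min\{\alpha C,\,(a_i-a_j)^+\},\tag{3}$$

respectively. In both models, $C=\infty$ is a hard update. We apply the whole update at the meeting time, which describes meetings that are short compared with the time between them. Section III-E treats a version in which the decay takes place in real time.

Let $\bar a(t)=\frac1n\sum_{i=1}^na_i(t)$. The average age is $A=\lim_{t\to\infty}\mathbb E\,\bar a(t)$. The two constraints of [1] become a limit $\nu$ on the meeting rate and a limit $\rho$ on the meeting time per unit time:

$$\inf_{\lambda,\ \text{law of }C}\ A\qquad\text{s.t.}\qquad \lambda\le\nu,\qquad \lambda\,\mathbb E[C]\le\rho.\tag{4}$$

For Section III-E, we also need a *delayed* version of (2). In it, the sender's age is replaced by $a_j(t-D)+D$, where $a_j(s)=0$ for $s\le0$. Unless a delay is mentioned, $D=0$.

We write $0=a_{(0)}\le a_{(1)}\le\dots\le a_{(n)}$ for the ordered ages, and $S_r=a_{(1)}+\dots+a_{(r)}$. Logarithms are natural, and $H_n=\sum_{r=1}^n1/r$. Since $0\le a_i(t)\le t$, the drift computations below raise no integrability issues.

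**Lemma 1.** *The following hold.*

*(a) In all the models above, $\mathbb E\,a_{(r)}(t)$ increases to a limit $v_r$, and $A=\frac1n\sum_{r=1}^nv_r$. In model (2) with delay $D$, we have $A\le n/m_1+D$.*

*(b) In model (2) with delay $D$, suppose that meetings reduce $S_r$ at a rate of at least $\Psi(a_{(\cdot)}(t),a_{(\cdot)}(t-D))$, where $\Psi$ is a finite convex function. Then $\Psi(v,v)\le r$.*

*(c) We have $A\ge(\log n)/(2\lambda)$. In the fully connected network under (2), also $A\ge1/m_1$.*

**Proof:** (a) The updates are nondecreasing in both ages. Thus, a copy of the process that restarts from zero at time $s$, and uses the same later meetings, stays below the original. This gives monotonicity in $t$. Counting only meetings with the source gives $\frac{d}{dt}\mathbb Ea_i\le1-\frac{m_1}{n}(\mathbb Ea_i-D)$, and the bound follows.

(b) Between meetings, $S_r$ grows at rate $r$. By Jensen's inequality,

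$$0\le\mathbb ES_r(T)\le rT-\int_0^T\Psi\big(\mathbb Ea_{(\cdot)}(t),\mathbb Ea_{(\cdot)}(t-D)\big)\,dt.$$

We divide by $T$ and let $T\to\infty$.

(c) Let $Y=\sum_{i\ge1}e^{-2\lambda a_i}$. A meeting with sender $j$ increases $Y$ by at most $e^{-2\lambda a_j}$. Hence $\frac d{dt}\mathbb EY\le-2\lambda\mathbb EY+\lambda(\mathbb EY+1)$, so $\limsup\mathbb EY\le1$. Jensen's inequality gives $ne^{-2\lambda A}\le1$.

In the fully connected network, a node has $n$ senders other than itself, each of rate $\lambda/n$. Hence $\frac d{dt}\mathbb Ea_i\ge1-m_1\mathbb Ea_i$, which gives the last claim. ∎

## III. Exponentially Decaying Age Model

In this section, the updates follow (2). We define

$$P_k(x)=\frac{m_1\cdots m_k}{k!}\,x^k,\qquad F(x)=\sum_{k\ge0}P_k(x),\qquad f(x)=F(x)-1,$$

with $P_0=1$. Let $K$ be an index that attains the minimum in (1).

The intuition, which the proofs do not use, is as follows. Suppose that most nodes have age $b$. A node that meets the source gains a lead $\theta b$ over them. This lead wears off at unit rate and is multiplied by $\theta$ at each relay. The expected number of nodes with a surviving lead after $k$ hops is then $P_k(b)$, and $B$ is the smallest $b$ for which one of these numbers reaches $n$.

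For deterministic $\theta$, the function $F$ solves the pantograph equation $F'(x)=\lambda\theta F(\theta x)$, whose asymptotics are classical [12], [13]. We need only the following elementary facts.

**Lemma 2.** *For any positive nonincreasing sequence $(m_k)$, we have $K\le m_1B\le n$. Moreover,*

$$\frac{P_j(B)}{P_{j-1}(B)}\le\frac{K+1}{j}\qquad(j>K),\tag{5}$$

$$f(sB)\le n\min\Big\{\frac{s}{1-s},\ e^2\sqrt K\,e^{-(1-s)K}\Big\}\qquad(0<s<1).\tag{6}$$

*If $m_k=\lambda\mathbb E[\theta^k]$ and $m_1/m_2=n^{o(1)}$, then $K\to\infty$ as $n\to\infty$.*

**Proof:** We have $P_j(B)\le n=P_K(B)$ for all $j\ge0$. This gives $m_1B\le n$ and the first bound in (6). Comparing $P_K(B)$ with its two neighbors gives

$$K/m_K\le B\le(K+1)/m_{K+1}.$$

In particular, $m_1B\ge K$. Also, the ratio $P_j(B)/P_{j-1}(B)=m_jB/j$ is at least $K/j$ for $j\le K$, and at most $(K+1)/j$ for $j>K$. Therefore,

$$P_j(B)\le n\,\frac{K!}{K^K}\,\frac{(K+1)^j}{j!}\qquad\text{for all }j.$$

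Multiplying by $s^j$, summing, and using $K!\le e\sqrt K(K/e)^K$ gives the second bound in (6).

Finally, moments are log-convex, so $m_1/m_{K+1}\le(m_1/m_2)^K$. Hence $n\le(m_1B)^K\le(K+1)^K(m_1/m_2)^{K^2}$, which proves the last claim. ∎

### A. A Lower Bound on the Age

We measure the leads of the nodes from a reference level. The level is chosen by a minimization, which keeps the weighted fraction of nodes ahead of it small at all times. The resulting potential has the form of the optimized certainty equivalent of Ben-Tal and Teboulle [14]. Condition (H2) below is needed only in Section III-F.

**Lemma 3.** *Let $b>0$, $0<\beta\le1$ and $\kappa=\beta^2$. Let $\varphi$ be continuous and nondecreasing, with $\varphi=0$ on $(-\infty,0]$, $\varphi(b)\le\kappa^2n$, and $\varphi(\xi)\ge\kappa$ for some $\xi$. Put*

$$\psi(x)=\int_0^x\varphi(y)\,dy,\qquad \Delta(u,v)=\lambda\,\mathbb E\big[\psi(u+\theta(v-u)^+)-\psi(u)\big].$$

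*Suppose that one of the following holds.*

*(H1) $\sigma=0$, and $\Delta(u,v)\le\varphi(v)(1+\varphi(u))$ for all $u<v\le b$.*

*(H2) There are $M,Q>0$ with $\sigma M\sqrt Q\le\kappa$ such that, for all $u<v\le b$,*

$$\Delta(u,v)\le\varphi(v)\Big(1+\kappa+\min\{\varphi(u),M\}\,\mathbb 1\{\varphi(v)\le Q\varphi(u)\}\Big).$$

*Then $(1+\beta)A\ge(1-6\beta)b-\xi$.*

**Proof:** Let $z_0,\dots,z_n\le b$, and suppose that $\mu=\frac1n\sum_{i\ge1}\varphi(z_i)\le\kappa$. We first show that

$$\frac1n\sum_{j\ge0}\sum_{i\ge1}w_{ji}\,\Delta(z_i,z_j)\le\mu+6\kappa^2.\tag{7}$$

The terms with $j=0$ contribute at most $(1+\kappa+\mu)\varphi(b)/n\le3\kappa^2$. Under (H1), the other terms contribute at most $\mu+\mu^2$, and (7) follows.

Under (H2), define vectors in $\mathbb R^n$ by

$$\mathbf g_y(j)=\mathbb 1\{\varphi(z_j)>y\},\qquad \mathbf h_y(i)=\min\{\varphi(z_i),M\}\,\mathbb 1\{Q\varphi(z_i)>y\}.$$

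The terms with $j\ge1$ contribute at most $(1+\kappa)\mu+\frac1n\int_0^\infty\mathbf g_y^\top W\mathbf h_y\,dy$. We have

$$\mathbf g_y^\top W\mathbf h_y\le\mu\|\mathbf g_y\|_1+\sigma\|\mathbf g_y\|_2\|\mathbf h_y\|_2 .$$

Also, $\int\|\mathbf g_y\|_1dy=\int\|\mathbf g_y\|_2^2dy=n\mu$ and $\int\|\mathbf h_y\|_2^2dy\le M^2Qn\mu$. By the Cauchy–Schwarz inequality, the integral term is at most $\mu^2+\sigma M\sqrt Q\mu\le2\kappa^2$. This proves (7).

Next, for $0\le t\le T=b/\beta$ and $0\le i\le n$, let

$$x_i(t)=\beta t-(1+\beta)a_i(t).$$

These variables start at zero and never exceed $b$. For $i\ge1$, $x_i$ decreases at unit rate between meetings, and a meeting replaces it by $x_i+\theta(x_j-x_i)^+$. Define

$$U(x)=\min_{\eta\ge0}\Big\{\eta+\frac1{n\kappa}\sum_{i=1}^n\psi(x_i-\eta)\Big\}.$$

This function is finite and convex, hence locally Lipschitz, and $U(0)=0$.

At a given state, let $\eta$ be a minimizer and put $z_i=x_i-\eta$. The right derivative of the objective at $\eta$ is $1-\mu/\kappa$, so $\mu\le\kappa$. Holding $\eta$ fixed bounds every change of $U$ from above. Thus, the motion between meetings contributes at most $-\mu/\kappa$ to the drift of $U$. By (7), the meetings contribute at most $\mu/\kappa+6\kappa$. Therefore,

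$$\mathbb EU(x(T))\le6\kappa T=6\beta b.$$

Since $\psi(z)\ge\kappa(z-\xi)$ for all real $z$, we have $U(x)\ge\frac1n\sum_{i\ge1}x_i-\xi$. Hence $b-(1+\beta)\mathbb E\bar a(T)-\xi\le6\beta b$. The claim follows from $\mathbb E\bar a(T)\le A$. ∎

The next lemma shows that $f$ is a valid choice of $\varphi$.

**Lemma 4.** *For $\varphi(x)=f(x^+)$, we have $\Delta(u,v)\le\varphi(v)(1+\varphi(u))$ for all real $u,v$. Consequently, in the fully connected network, for $0<\beta\le1$,*

$$f(b)\le\beta^4n\quad\Longrightarrow\quad A\ge(1-8\beta)\,b.\tag{8}$$

**Proof:** Since $(m_k)$ is nonincreasing, $m_1\cdots m_{k+l}\le(m_1\cdots m_k)(m_1\cdots m_l)$. The binomial theorem then gives $F(x+y)\le F(x)F(y)$ for $x,y\ge0$. Termwise integration gives $\lambda\mathbb E\int_0^{\theta y}F(s)\,ds=f(y)$. Since $u+\theta(v-u)^+\le u^++\theta v^+$, we obtain

$$\Delta(u,v)\le\lambda\,\mathbb E\int_0^{\theta v^+}F(u^++s)\,ds\le F(u^+)f(v^+).$$

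This is the first claim. For (8), we apply Lemma 3 with $\xi=\beta^2/m_1$. By Lemma 1(c), $\xi\le\beta A$, so $(1+2\beta)A\ge(1-6\beta)b$. ∎

### B. An Upper Bound on the Age

Lemma 1(b) gives deterministic inequalities for the expected ordered ages. We first show how to solve inequalities of this kind. Let $\tilde m_k=m_k/(1+Dm_k)$, and let $\tilde P_k$ and $\tilde F$ be defined with $\tilde m_k$ in place of $m_k$. For $D=0$, the tildes can be dropped.

**Lemma 5.** *Let $x_0\ge x_1\ge\dots\ge x_n\ge0$, and put*

$$\Gamma(u)=\lambda\sum_{j=0}^n\mathbb E\big(\theta(x_j-D)-u\big)^+,\qquad u\ge0.$$

*Let $0<q\le1$, $1\le p\le n$ and $Z\ge n+1$. Suppose that $q\Gamma(0)\le Z$, and that $q\Gamma(x_r)\le r$ for $1\le r\le p$. Then $\tilde P_k(qx_0)\le Z\,\tilde F(qx_p)$ for all $k\ge1$.*

**Proof:** Let $N(u)=\#\{j\ge0:x_j>u\}$. If $x_p\le u<x_0$, then $r=N(u)$ satisfies $1\le r\le p$ and $x_r\le u$. Hence $q\Gamma(u)\le q\Gamma(x_r)\le N(u)$. If $u\ge x_0$, then $\Gamma(u)=0$. Thus, for all $u\ge0$,

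$$q\Gamma(u)\le N(u)+Z\,\mathbb 1\{u<x_p\}.$$

Let $X_l=\sum_jx_j^l$ for $l\ge1$. Multiplying by $lu^{l-1}$ and integrating gives

$$\frac{q\,m_{l+1}}{l+1}\sum_j\big((x_j-D)^+\big)^{l+1}\le X_l+Zx_p^l.$$

By convexity, $((x-D)^+)^{l+1}\ge x^{l+1}-(l+1)Dx^l$. Therefore,

$$\frac{q\,\tilde m_{l+1}}{l+1}X_{l+1}\le X_l+Zx_p^l.$$

With $Y_l=\sum_j\tilde P_l(qx_j)$, this reads $Y_{l+1}\le Y_l+Z\tilde P_l(qx_p)$. Also, $qm_1X_1\le q\Gamma(0)+m_1D(n+1)\le Z(1+Dm_1)$, so $Y_1\le Z$. Summing over $l$ gives $\tilde P_k(qx_0)\le Y_k\le Z\tilde F(qx_p)$. ∎

**Lemma 6.** *Consider the fully connected network with delay $D$. For integers $k\ge1$ and $1\le p<n/2$, and $\epsilon=p/n$,*

$$A\le\frac{e^{3/(\epsilon k)}}{1-2\epsilon}\left(\frac{n\,k!}{\tilde m_1\cdots\tilde m_k}\right)^{1/k}+\frac2{\tilde m_1}.$$

**Proof:** Lemma 1(b), applied to $S_n$, gives

$$\sum_{i\ge1}\sum_{j\ge0}(v_i-v_j-D)^+\le\frac{n^2}{m_1}.\tag{9}$$

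There are at most $n^2$ pairs with $j<i$, so

$$\sum_{0\le j<i\le n}(v_i-v_j)\le\frac{n^2}{\tilde m_1}.\tag{10}$$

Now consider a meeting whose receiver has rank $i>r$ at time $t$, and whose sender had rank $j$ at time $t-D$. The receiver's new age $a'$ is at most $(1-\theta)a_{(i)}(t)+\theta(a_{(j)}(t-D)+D)$, and $S_r$ drops by $(a_{(r)}(t)-a')^+$. By Lemma 1(b),

$$\frac\lambda n\sum_{i>r}\sum_{j\ge0}\mathbb E\big(v_r-(1-\theta)v_i-\theta(v_j+D)\big)^+\le r.\tag{11}$$

Let $i_*=n-p+1$, $x_j=(v_{i_*}-v_j)^+$ and $q=1-2\epsilon$. We make four observations.

1. For $r\le p$, keep only the indices $p<i\le i_*$ in (11). There are at least $qn$ of them, and each has $v_i\le v_{i_*}$. This gives $q\Gamma(x_r)\le r$.
2. Keeping only the $p$ indices $i\ge i_*$ in (9) gives $\Gamma(0)\le n/\epsilon$.
3. For $p\le l\le n-p$, the gap $v_{l+1}-v_l$ is counted $(l+1)(n-l)\ge pn/2$ times in (10). These gaps sum to $x_p$, so $\tilde m_1x_p\le2/\epsilon$. Hence $\tilde F(qx_p)\le e^{\tilde m_1x_p}\le e^{2/\epsilon}$.
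4. The pairs $j\le i_*<i$ in (10) give $\sum_{i>i_*}(v_i-v_{i_*})\le2n/\tilde m_1$. Hence $A\le x_0+2/\tilde m_1$.

By the first three observations and Lemma 5 with $Z=n/\epsilon$, we have $\tilde P_k(qx_0)\le ne^{3/\epsilon}$. The fourth observation completes the proof. ∎

### C. The Age of the Fully Connected Network

The two bounds match.

**Theorem 1.** *There is an absolute constant $\gamma$ such that, for every $n$, $\lambda$, $\alpha$ and duration distribution, the fully connected network under (2) satisfies*

$$e^{-\gamma/\sqrt K}\,B\le A\le e^{\gamma/\sqrt K}\,B.$$

*In particular, $A/B\to1$ as $n\to\infty$ whenever $m_1/m_2=n^{o(1)}$. This includes every fixed distribution of $\theta$.*

**Proof:** For large $K$, take $\beta=K^{-1/2}$ and $s=1-\beta$. Then $f(sB)\le\beta^4n$ by (6), and (8) gives $A\ge(1-9K^{-1/2})B$. For every $K$, the choice $\beta=2^{-4}$ and $s=2^{-17}$ gives $A\ge2^{-18}B$. Together, these prove the lower bound.

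If $n<64$, then $K<64$ and $A\le n/m_1\le64B$. If $n\ge64$, then $n\ge8\sqrt K$, because $K\le n$. The choice $p=\lceil n/(8\sqrt K)\rceil$ then gives $1/(8\sqrt K)\le\epsilon\le1/(4\sqrt K)$. Lemma 6 with $k=K$, together with $1/m_1\le B/K$, shows that for any delay $D$,

$$A\le\frac{e^{24/\sqrt K}}{1-1/(2\sqrt K)}\;B\prod_{l=1}^K(1+Dm_l)^{1/K}+\frac{2B}K+2D.\tag{12}$$

Taking $D=0$ proves the upper bound. The last claims follow from Lemma 2. ∎

Next, we evaluate $B$ for two natural duration distributions.

**Corollary 1.** *Consider the fully connected network with $\lambda$, $\alpha$ and $c\in(0,\infty)$ fixed, and let $n\to\infty$.*

*(a) If $C=c$, put $\theta=1-e^{-\alpha c}$ and $L=\log(1/\theta)$. Then $K\sim\sqrt{2(\log n)/L}$ and*

$$A\sim\frac1{e\lambda}\sqrt{\frac{2\log n}{\theta L}}\;\exp\sqrt{2L\log n}.\tag{13}$$

*(b) If $C$ is exponential with mean $c$, put $s=1/(\alpha c)$. Then, with $\Gamma$ denoting the gamma function,*

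$$A\sim\frac1{\lambda\,\Gamma(1+s)}\left(\frac{\log n}{1+s}\right)^{1+s}.$$

**Proof:** (a) Let $k_0=\sqrt{2(\log n)/L}$. Since $m_k=\lambda\theta^k$,

$$\log(\lambda B)=Lk_0+\frac L2+\min_{k\ge1}\Big\{\frac{L(k-k_0)^2}{2k}+\frac{\log k!}{k}\Big\}.$$

The choice $k=\lceil k_0\rceil$ shows that the minimum is at most $\log k_0-1+o(1)$. Both terms in braces are nonnegative, so $K/k_0\to1$. By Stirling's formula, the minimum is therefore also at least $\log k_0-1+o(1)$. This gives (13).

(b) A beta integral gives $m_k=\lambda\,\Gamma(1+s)\,k!/\Gamma(k+1+s)\sim\lambda\,\Gamma(1+s)k^{-s}$. As $k\to\infty$, the $k$th term of (1) is thus $(1+o(1))\,n^{1/k}(k/e)^{1+s}/(\lambda\Gamma(1+s))$, where the $o(1)$ does not depend on $n$. We know that $K\to\infty$. The expression $n^{1/k}(k/e)^{1+s}$ is minimized at $k=(\log n)/(1+s)$, where it equals $k^{1+s}$. Rounding $k$ changes it by a factor $1+o(1)$. ∎

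By monotonicity, the lower bound in (13) also holds when nodes choose the durations adaptively, provided that no duration exceeds $c$.

### D. The Optimal Meeting Policy

We now return to (4). The analogue of the single-receiver solution in [1] is $\lambda=\nu$ and $C=\rho/\nu$, which has the age in (13). The optimum is much smaller.

**Theorem 2.** *Fix $\alpha,\nu,\rho>0$. For the fully connected network under (2), the value of (4) is*

$$(1+o(1))\,\frac{\log n\,\log\log n}{\alpha\rho}.$$

*It is attained asymptotically by the constant duration $c=(\log\log n+\log\log\log n)/\alpha$ and the rate $\lambda=\rho/c$.*

**Proof:** The stated policy is feasible for large $n$, and it has $1-\theta=1/(\log n\log\log n)$. Taking $k=\lceil\log n\rceil$ in (1) gives

$$\lambda B\le(n\,k!)^{1/k}\theta^{-(k+1)/2}=(1+o(1))\log n.$$

Since $m_1/m_2\to1$, Theorem 1 gives the upper bound.

For the converse, every feasible policy satisfies

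$$m_k=\lambda\,\mathbb E(1-e^{-\alpha C})^k\le m_k^*,\qquad m_k^*=\alpha\rho\,\sup_{u>0}\frac{(1-e^{-u})^k}{u}.$$

The sequence $(m_k^*)$ is nonincreasing, and $m_k^*\sim\alpha\rho/\log k$. Indeed, $u=\log k+\log\log k$ gives the lower estimate. For $u\ge(1-\epsilon)\log k$, the ratio is at most $1/u$. For smaller $u$, it is at most $(1-e^{-u})^{k-1}\le\exp(-(k-1)k^{\epsilon-1})$.

Define $B^*$, $K^*$ and $f^*$ from $(m_k^*)$. As $k\to\infty$, the $k$th term in the definition of $B^*$ is

$$(1+o(1))\,n^{1/k}\,\frac ke\,\frac{\log k}{\alpha\rho}.$$

The choice $k=\lceil\log n\rceil$ gives $B^*\le(1+o(1))\log n\log\log n/(\alpha\rho)$. Hence $n^{1/K^*}\le m_1^*B^*=O(\log^2n)$, which forces $\log K^*\ge(1-o(1))\log\log n$. Since $n^{1/k}k/e\ge\log n$ for every $k$, we conclude that $B^*\sim\log n\log\log n/(\alpha\rho)$.

For fixed $s<1$, (6) gives $f(sB^*)\le f^*(sB^*)=o(n)$, uniformly over feasible policies. By (8), $A\ge(s-o(1))B^*$. Letting $s\to1$ completes the proof. ∎

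### E. Meetings That Take Time

The growth in (13) is not caused by applying updates at once. To show this, let each meeting last $c$ units of real time.

Each node has an actual age $\hat a_i$ and a *booked* age $a_i$. The booked age is the actual age minus the reductions still due from meetings in progress. Both ages grow at unit rate, apart from the effect of meetings. A meeting from $j$ to $i$ that starts at time $t$ acts on the gap $G=(a_i(t^-)-\hat a_j(t^-))^+$. By time $t+s$, for $0\le s\le c$, it has reduced $\hat a_i$ by $G(1-e^{-\alpha s})$. Thus, $a_i$ drops by $\theta G$ at time $t$.

**Lemma 7.** *In this model, on the fully connected network with fixed $\lambda,\alpha,c$, the lower and upper limits in time of the expected average actual age both satisfy (13). For the policy in Theorem 2, both lie between $A$ and $(1+\rho+o(1))A$.*

**Proof:** All meetings that started by time $t-c$ have ended by time $t$. Hence $a_i(t)\le\hat a_i(t)\le a_i(t-c)+c$. By monotonicity and induction over the meetings, the booked ages lie between the ages of the systems with $D=0$ and $D=c$. The two limits therefore lie between $A$ and $c$ plus the right side of (12) with $D=c$.

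For fixed parameters, $\sum_lm_l<\infty$, so the product in (12) tends to one. For the policy in Theorem 2, $cm_l\le\rho$, so the product is at most $1+\rho$. In both cases $K\to\infty$ and $c=o(B)$. ∎

### F. The Age When the Network Is Not Fully Connected

We now allow any doubly stochastic $W$. Recall that a smaller $\sigma$ means a better mixed network, and that $B$ is the asymptotic age of the fully connected one.

**Theorem 3.** *Fix $\lambda$ and a deterministic $\theta\in(0,1)$. The following hold as $n\to\infty$, uniformly in $W$, with constants that depend only on $\lambda$ and $\theta$.*

*(a) If $\sigma<1$, then $A\le(1+o(1))\,B/(1-\sigma)$.*

*(b) On a $d$-regular graph with $\sigma<1$, we have $A=O\big(d\log n/(1-\sigma)\big)$.*

*(c) If $\sigma\le\exp(-(\log n)^{2/3})$, then $A\sim B$, so that (13) holds.*

*(d) With $R=\min\{1/\sigma,\ e^{\sqrt{\log n}/2}\}$, we have $A=\Omega\big(R^{(1-\theta)/3}\log n\big)$.*

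**Proof:** We rescale time so that $\lambda=1$. For $S\subseteq\{1,\dots,n\}$, the definition of $\sigma$ gives the standard cut bound $\sum_{j\in S,\,i\notin S}w_{ji}\ge(1-\sigma)|S|(n-|S|)/n$. We integrate it over level sets and use $w_{0i}=1/n$. For any real $\phi_0,\dots,\phi_n$, this gives

$$\sum_{j\ge0}\sum_{i\ge1}w_{ji}(\phi_j-\phi_i)^+\ge\frac{1-\sigma}n\sum_{j\ge0}\sum_{i\ge1}(\phi_j-\phi_i)^+.\tag{14}$$

*Part (a).* We first bound the spread of the ages. For a rank $p$ and a time $t_0$, let

$$g_i(s)=\big(a_i(t_0+s)-a_{(p)}(t_0)-s\big)^+.$$

Each $g_i$ is constant between meetings. By convexity, a meeting from $j$ to $i$ reduces it by at least $\theta(g_i-g_j)^+$. Also, $a_{(n)}(t_0+s)\le a_{(p)}(t_0)+s+\sum_ig_i(s)$. Letting $t_0\to\infty$ shows that

$$\mathbb E\sum_ig_i(s)\le\tfrac12\,\mathbb E\big[a_{(n)}(t_0)-a_{(p)}(t_0)\big]\ \text{ for all }t_0\quad\Longrightarrow\quad v_n-v_p\le2s.\tag{15}$$

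Take $p=\lceil n/\log n\rceil$ and $\epsilon=p/n$. At least $p$ of the $g_i$ are always zero. By (14) with $\phi=-g$, the expectation of $\sum_ig_i$ decays exponentially at rate at least $\theta(1-\sigma)\epsilon$. Thus, (15) applies with $s=\log(2n)/(\theta(1-\sigma)\epsilon)$, and

$$(1-\sigma)(v_n-v_p)=O(\log^2n).\tag{16}$$

Next, fix $r\le p$. Put $y_i=a_{(n)}-a_i\ge0$, $u=a_{(n)}-a_{(r)}$ and $\phi_i=(\theta y_i-u)^+$. A meeting from $j$ to $i$ reduces $S_r$ by

$$\big(y_i+\theta(y_j-y_i)^+-u\big)^+-(y_i-u)^+\ \ge\ (\phi_j-\phi_i)^+ .$$

To see the inequality when $y_j>y_i$, note that both sides are increments of the convex function $(\cdot-u)^+$ over intervals of equal length. These intervals start at $y_i$ and at $\theta y_i\le y_i$, respectively.

At least $n-r$ nodes have $\phi_i=0$. Let $x_j=v_n-v_j$ and $q=(1-\sigma)(1-\epsilon)$. In the notation of Lemma 5, (14) and Lemma 1(b) give $q\Gamma(x_r)\le r$. Moreover,

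$$q\Gamma(0)\le q\Gamma(x_p)+(n+1)qx_p\le Z,\qquad Z=(n+1)(1+qx_p).$$

With $L=\log(1/\theta)$, we have $j!\,P_j(x)\le x^je^{-Lj^2/2}\le e^{(\log x)^2/(2L)}$. Hence $\log F(x)\le1+(\log x)^2/(2L)$. By (16), $qx_p=O(\log^2n)$. Lemma 5 therefore gives

$$P_K(qv_n)\le n\,e^{O((\log\log n)^2)}.$$

Since $P_K(B)=n$ and $K$ has order $\sqrt{\log n}$, we get $qv_n\le(1+o(1))B$. Finally, $A\le v_n$.

*Part (b).* Let $l_0=\lfloor(\log n)/(1-\sigma)\rfloor+1$. Every entry of $W^{l_0}$ is at least $1/n-\sigma^{l_0}>0$, so the diameter is at most $l_0$.

Use the functions $g_i$ with $p=1$, and condition on the state at time $t_0$. Let $Y=a_{(n)}(t_0)-a_{(1)}(t_0)$, and choose a freshest node at $t_0$ as the root. The root has $g\equiv0$. If $j$ is a neighbor of $i$ that is one step closer to the root, then $\frac d{ds}\mathbb Eg_i\le-\frac\theta d(\mathbb Eg_i-\mathbb Eg_j)$. Induction on the distance $l$ from the root gives

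$$\mathbb Eg_i(s)\le Y\,2^le^{-\theta s/(2d)}.$$

Hence (15) applies with $s=(2d/\theta)\log(2^{l_0+1}n)$, and $v_n-v_1\le2s$.

Every meeting with the source reduces $S_1$ by at least $a_{(1)}-(1-\theta)a_{(n)}$. By Lemma 1(b), $v_1-(1-\theta)v_n\le1$. Adding the two inequalities gives $\theta v_n\le1+2s$.

*Part (c).* By (a), only the lower bound is needed. Fix a small $\beta>0$. We apply Lemma 3 with $b=(1-\beta)B$, $\varphi(x)=f(x^+)$ and $\xi=\kappa/\theta$. By (6), $\varphi(b)\le\kappa^2n$ for large $n$.

For $0<x\le B$, let $J\ge1$ have distribution $P_j(x)/f(x)$. By (5), $\Pr(J=2K+1+l)\le2^{-l}$, so $\mathbb EJ\le2K+3$. Jensen's inequality gives $f(sx)/f(x)=\mathbb E\,s^J\ge s^{2K+3}$ for $0<s\le1$. With $k=2K+4$, it follows that

$$\varphi(sx)\ge s^k\varphi(x),\qquad\psi(sx)\ge s^k\psi(x).\tag{17}$$

Let $\zeta=\theta\kappa/(2k)$ and $u<v\le b$. We may assume $v>0$, since otherwise $\Delta(u,v)=0$.

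- If $u\le\zeta v$, then $(1-\theta)u+\theta v\le\min\{v,(\theta+\zeta)v\}$. Lemma 4 gives $\psi(\theta v)=\Delta(0,v)\le\varphi(v)$. By (17), $\Delta(u,v)\le(1+\zeta/\theta)^k\psi(\theta v)\le(1+\kappa)\varphi(v)$.
- If $u>\zeta v$, then $\varphi(v)\le\zeta^{-k}\varphi(u)$ by (17). Also, $\Delta(u,v)\le\psi(v)\le b\varphi(v)$. Combining this with Lemma 4 gives $\Delta(u,v)\le\varphi(v)(1+\min\{\varphi(u),b\})$.

Thus, the inequality in (H2) holds with $M=b$ and $Q=\zeta^{-k}$. Since $\log(M\sqrt Q)=O(\sqrt{\log n}\log\log n)$, we have $\sigma M\sqrt Q\le\kappa$ for large $n$. Lemma 3 gives $\liminf A/B\ge(1-6\beta)(1-\beta)/(1+\beta)$. We let $\beta\to0$.

*Part (d).* Let $k=\lfloor\log R\rfloor-5$. If $k<2$, then $R$ is bounded and Lemma 1(c) suffices. Otherwise, put

$$\beta=\frac1{12},\qquad\ell=e^{(1-\theta)k/2},\qquad b=\frac{\ell\log n}{4k}.$$

For $x>0$, define

$$G(x)=\log x+\frac x\ell,\qquad\psi(x)=e^{2k+kG(x)},\qquad\varphi(x)=kG'(x)\psi(x),$$

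and let $\psi=\varphi=0$ for $x\le0$. Then $\varphi=\psi'$ is continuous and nondecreasing, $\varphi(1)\ge e^{2k}$, and $\psi(x)\le\min\{x,\ell\}\varphi(x)$ for $x>0$. We take $\xi=1$. Since $k\le\frac12\sqrt{\log n}$, we have $b\to\infty$ and

$$\log\varphi(b)\le\log(2k)+2k+\frac{k^2}2+k\log\log n+\frac{\log n}4\le\Big(\frac38+o(1)\Big)\log n.$$

Hence $\varphi(b)\le\kappa^2n$ for large $n$. To verify (H2), let $u<v$ with $v>0$.

- If $v\le1$, then $\Delta(u,v)\le\psi(v)\le\varphi(v)$.
- If $(v-u)G'(v)\ge\frac12$, let $w=v-(1-\theta)(v-u)$. Either $w\le0$, or concavity gives $G(w)\le G(v)-(1-\theta)/2$. In both cases, $\Delta(u,v)\le\psi(w)\le\psi(v)/\ell\le\varphi(v)$.
- In the remaining case, $v>1$ and $u>v/2$. Hence $G'(u)\le2G'(v)$ and $G(v)-G(u)<1$. It follows that $\varphi(v)\le e^k\varphi(u)$, and so $\varphi(u)\ge e^k\ge\ell$. Also, $\Delta(u,v)\le\psi(v)\le\ell\varphi(v)$.

Thus, (H2) holds with $M=\ell$ and $Q=e^k$, because $\sigma M\sqrt Q\le\sigma e^k\le e^{-5}<\kappa$. Lemma 3 gives $A=\Omega(b)$. Finally, $\ell/k=\Omega(R^{(1-\theta)/3})$. ∎

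To summarize the effect of connectivity, consider non-bipartite Ramanujan graphs, that is, $d$-regular graphs with $\sigma\le2\sqrt{d-1}/d$. For fixed $\lambda$ and $\theta<1$, and $3\le d\le e^{\sqrt{\log n}}$, Theorem 3 gives

$$A=\Omega\big(d^{(1-\theta)/6}\log n\big)\qquad\text{and}\qquad A=O(d\log n).$$

Once $d\ge4\exp(2(\log n)^{2/3})$, the age is given by (13). The age on these graphs is therefore $O(\log n)$ if and only if the degree stays bounded. By Theorem 2, a bounded-degree graph of this kind also beats the optimally tuned fully connected network, by a factor of order $\log\log n$.

## IV. Linearly Decaying Age Model

In this section, the updates follow (3), and $\delta=\alpha C$. A meeting can now remove at most $\delta$ units of age, so the age need not stay finite. We call $\lambda\mathbb E\delta$ the catch-up rate of a node. The analysis rests on an exact identity for a harmonically weighted sum of the ordered ages.

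**Lemma 8.** *Let $\phi\ge0$ be continuous, and let $V=\sum_{r=1}^n\frac1r\int_0^{a_{(r)}}\phi(x)\,dx$. In the fully connected network, the drift of $V$ is*

$$\sum_{r=1}^n\frac{\phi(a_{(r)})}r-\frac\lambda n\sum_{i=1}^n\mathbb E_\delta\int_{(a_i-\delta)^+}^{a_i}\phi(x)\,dx.\tag{18}$$

**Proof:** The first sum is due to aging. Let $N(x)=\#\{j\ge0:a_j\le x\}$. Then

$$V=\int_0^\infty\phi(x)\sum_{r=N(x)}^n\frac1r\;dx.$$

A meeting from $j$ to $i$ increases $N(x)$ by one exactly when $\max\{a_i-\delta,a_j\}\le x<a_i$. At each such $x$, the integrand drops by $\phi(x)/N(x)$. The number of senders with $a_j\le x$ is $N(x)$, so summing over $j$ cancels the denominator. ∎

**Theorem 4.** *The fully connected network under (3) has $A<\infty$ if and only if $\lambda\,\mathbb E\delta>H_n$. If this holds and $\mathbb E\delta^2<\infty$, then*

$$A\le\frac{\lambda\,\mathbb E\delta^2}{2(\lambda\,\mathbb E\delta-H_n)}.\tag{19}$$

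*In particular, the value of (4) is finite if and only if $\alpha\rho>H_n$.*

**Proof:** Suppose that $\lambda\mathbb E\delta>H_n$ and $\mathbb E\delta^2<\infty$. Take $\phi(x)=x$. By Chebyshev's sum inequality, $\sum_ra_{(r)}/r\le H_n\bar a$. Also, $\int_{(a-\delta)^+}^ax\,dx\ge a\delta-\delta^2/2$. Therefore,

$$0\le\mathbb EV(T)\le\int_0^T\Big[(H_n-\lambda\mathbb E\delta)\,\mathbb E\bar a(t)+\frac\lambda2\mathbb E\delta^2\Big]dt.$$

Dividing by $T$ and letting $T\to\infty$ gives (19). If $\mathbb E\delta^2=\infty$, we truncate $\delta$ at a level that preserves $\lambda\mathbb E\delta>H_n$. This can only increase the ages, so $A<\infty$ again.

Conversely, suppose that $A<\infty$. We may assume $\mathbb E\delta<\infty$. Take $\phi=1$. Then $\mathbb EV$ is bounded, so (18) and symmetry give

$$H_n=\lim_{T\to\infty}\frac\lambda T\int_0^T\mathbb E\min\{\delta,a_1(t)\}\,dt,\tag{20}$$

where $\delta$ is independent of $a_1(t)$. Choose $\eta>0$ with $\Pr(\delta\ge2\eta)>0$. By Markov's inequality, $a_1(t-\eta)\le2A$ with probability at least $1/2$. Independently, with a fixed positive probability, node 1 has at least $A/\eta+1$ meetings with the source in $(t-\eta,t]$, each with $\delta\ge2\eta$.

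When both events occur, $a_1$ reaches zero in this interval, and so $a_1(t)\le\eta$. Hence $\mathbb E(\delta-a_1(t))^+$ is bounded away from zero for $t\ge\eta$. Since $\min\{\delta,a_1\}=\delta-(\delta-a_1)^+$, (20) gives $H_n<\lambda\mathbb E\delta$. ∎

For hard updates, (18) with $\phi=1$ gives $A=H_n/\lambda$, the harmonic sum found by Yates [2], [3]. On a general network, the same computation and the cut bound behind (14) give $A\le H_n/(\lambda(1-\sigma))$ for hard updates. Thus, the growth with the degree in Section III-F is due to softness. The threshold in Theorem 4 is related in spirit to the logarithmic slowdown of pull-only file dissemination in [10].

## V. Numerical Results

We evaluate the formulas in two examples. These are not simulations. In particular, we have not optimized $\gamma$, so Theorem 1 does not certify $B$ as a close approximation of $A$ at the sizes shown.

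In the first example, we take the exponentially decaying model with $\lambda=1$ and $\theta=1/2$. We compare $B$ with the age $2H_n$ of hard updates that succeed with probability $1/2$. In both systems, a meeting closes half of the gap on average.

| $n$ | $K$ | $B$ | $2H_n$ |
|---|---|---|---|
| $10^3$ | 4 | 70 | 15.0 |
| $10^6$ | 5 | 330 | 28.8 |
| $10^9$ | 7 | 1044 | 42.6 |

In the second example, we take the linearly decaying model. For $\alpha\rho=5$, the largest fully connected network that can have finite age has 82 nodes, since $H_{82}<5<H_{83}$. For $\alpha\rho=10$, it has 12,366 nodes. These limits do not depend on how the meeting time is divided.

## VI. Conclusion and Future Directions

We studied soft updates that are relayed through Poisson meetings with age-independent durations. For exponential decay, we determined the age of the fully connected network for every duration distribution, and found an asymptotically optimal meeting policy. For a fixed meeting duration, we showed that the logarithmic age of hard gossip survives on bounded-degree expanders and is lost on well-mixed networks. For linear decay, we found the exact condition for the fully connected network to have finite age.

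Two questions remain open. For Ramanujan graphs of moderate degree, our bounds do not identify the exact dependence of the age on $d$. Also, nodes that choose their partners according to age, or that extend useful meetings without limit, fall outside our model. It would be useful to know how much of this adaptivity is needed to restore a logarithmic age in a fully connected network.

## References

[1] M. Bastopcu and S. Ulukus. Minimizing age of information with soft updates. *Journal of Communications and Networks*, 21(3):233–243, 2019. arXiv:1812.08148.

[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021. arXiv:2102.02893.

[3] R. D. Yates. Timely gossip. In *IEEE SPAWC*, 2021.

[4] B. Buyukates, M. Bastopcu, and S. Ulukus. Age of gossip in networks with community structure. In *IEEE SPAWC*, 2021.

[5] A. Srivastava and S. Ulukus. Age of gossip on a grid. arXiv:2307.08670, 2023.

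[6] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

[7] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

[8] R. Cowan and N. Jonard. Network structure and the diffusion of knowledge. *Journal of Economic Dynamics and Control*, 28(8):1557–1575, 2004.

[9] Q. Wang, K. Xiao, and C. Anagnostopoulos. Discount yourself: Self-inclusive freshness-weighted gossip for decentralised learning under client outages. arXiv:2610.28545, 2026.

[10] S. Sanghavi, B. Hajek, and L. Massoulié. Gossiping with multiple messages. *IEEE Transactions on Information Theory*, 53(12):4640–4654, 2007.

[11] P. Kaswan and S. Ulukus. Timely gossiping with file slicing and network coding. arXiv:2202.00649, 2022.

[12] K. Mahler. On a special functional equation. *Journal of the London Mathematical Society*, 15:115–123, 1940.

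[13] T. Kato and J. B. McLeod. The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bulletin of the American Mathematical Society*, 77:891–937, 1971.

[14] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 17(3):449–476, 2007.
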